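# An Elementary Convergence Proof for Sun's Regularization Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorems for D. Sun's regularization Newton method for the nonlinear complementarity problem with a continuously differentiable $P_0$-function $F$. The deepest of these theorems says that the iterates are bounded if the solution set is nonempty and bounded. The earlier proofs known to us rest on the mountain pass theorem or on degree theory. We replace these tools by the minimization of a smooth function over a ball, after translating each iterate into an exact solution of a nearby problem. For monotone $F$ and algorithmic parameter $t=\frac12$, the same translation shows that the iterates are bounded exactly when a solution exists, without Sun's global Lipschitz assumption. For $t=1$, superlinear convergence to an accumulation point at which all generalized Jacobians are nonsingular follows by direct calculation. The rate is quadratic if $F'$ is also locally Lipschitz there.

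**Key Words.** Nonlinear complementarity problem, $P_0$-function, Tikhonov regularization, Generalized Newton method, Bounded iterates.

**AMS Classification.** 90C33, 90C30, 65H10.

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable; this is a standing assumption. The nonlinear complementarity problem NCP($F$) asks for a point $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1.1}$$

We write $\mathcal S$ for its solution set. Tikhonov regularization replaces $F$ by $F_\varepsilon(x):=F(x)+\varepsilon x$ and lets $\varepsilon\downarrow0$. Building on the smoothing framework of [13], Sun [17] designed a Newton method in which $\varepsilon$ is one of the unknowns and each iteration requires one linear solve. The method has a parameter $t\in[\frac12,1]$. For a $P_0$-function $F$, his main result has four parts [17, Theorems 4.1–4.3 and 5.1]:

- **(A)** The residuals tend to zero, so every accumulation point of the iterates solves (1.1).
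- **(B)** The iterates are bounded if $\mathcal S$ is nonempty and bounded.
- **(C)** If $t=\frac12$ and $F$ is monotone and globally Lipschitz, the iterates are bounded if and only if $\mathcal S\ne\emptyset$.
- **(D)** If $t=1$ and all generalized Jacobians at an accumulation point are nonsingular, the iterates converge to it superlinearly, and quadratically if $F'$ is locally Lipschitz there.

The main difficulty is (B), which Sun deduces from Theorem 5.4 of Facchinei and Kanzow [4]. We know of two established routes to that result. The one in [4] uses the mountain pass theorem together with coercivity of the regularized merit function; see also [3] and [19]. The other uses the degree-theoretic properties of weakly univalent maps, as in Gowda and Sznajder [9] and Ravindran and Gowda [15]; see also [5]. For (C), Sun combines a projection error bound with the existence of the Tikhonov trajectory and its convergence to the least-norm solution. For (D), he uses the calculus of semismooth maps.

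The proof below needs none of these results. Subtracting the residual $\min\{x,F_\varepsilon(x)\}$ from an iterate turns it into an *exact* solution of a perturbed complementarity problem, and that solution is the only stationary point of the perturbed merit function. In case (B), the perturbed merit function eventually has a local minimizer inside a fixed ball containing $\mathcal S$, so the translated iterate lies in that ball. In case (C), one monotonicity inequality bounds the translated iterate, and no global Lipschitz constant is needed.

The individual devices are old. Translation by the residual is familiar from the theory of error bounds [5]. Minimization over a ball is the device used to prove openness in the classical inverse function theorem [16]. That stationary points of the merit function are solutions was shown in [8] for monotone functions and in [6] for $P_0$-functions. Our contribution is to combine them into the proofs of Lemma 2.2 and Proposition 2.1(ii)–(iii), which we have not seen elsewhere. Our proofs of (A) and (D) are condensed forms of standard arguments and are included to make the account complete. Beyond calculus and compactness, we cite without proof only the basic properties of Clarke's generalized Jacobian stated below.

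Section 2 proves the boundedness results, which do not depend on the algorithm. Section 3 recalls the method. Section 4 proves (A)–(C) and Section 5 proves (D), with the theorems numbered as in [17]. Section 6 contains closing remarks.

All vector norms are Euclidean, and minima and inequalities between vectors are componentwise. For a locally Lipschitz map $H$, the generalized Jacobian $\partial H(z)$ is the convex hull of all limits of $H'(z^j)$, where $z^j\to z$ through points of differentiability. The map $\partial H$ has nonempty values, is locally bounded, and has a closed graph [1, Proposition 2.6.2].

## 2. Some Preliminaries

**Definition 2.1.** A function $T:\mathbb R^n\to\mathbb R^n$ is

- a *$P_0$-function* if, whenever $u\ne v$, some index $i$ has $u_i\ne v_i$ and $(u_i-v_i)(T_i(u)-T_i(v))\ge0$;
- *monotone* if $(u-v)^T(T(u)-T(v))\ge0$ for all $u,v$;
- *regularized* if it is continuously differentiable and $u\mapsto T(u)-\varepsilon u$ is a $P_0$-function for some $\varepsilon>0$.

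Monotone functions are clearly $P_0$-functions.

Call $(a,b)\in\mathbb R^2$ *complementary* if $\min\{a,b\}=0$. Any two complementary pairs satisfy

$$(a-a')(b-b')=-ab'-a'b\le0. \tag{2.1}$$

With $e:=(1,1)^T$, the Fischer–Burmeister function [7] is

$$\psi(p):=\|p\|-e^Tp,\qquad p=(a,b)\in\mathbb R^2.$$

It vanishes on complementary pairs. If $r=\min\{a,b\}$, then $\psi(p-re)=0$, so $|\psi(p)+2r|=\big|\,\|p\|-\|p-re\|\,\big|\le\sqrt2\,|r|$. Since $2-\sqrt2>\frac12$, we obtain a form of Tseng's inequality [18]:

$$|\min\{a,b\}|\le2|\psi(a,b)|. \tag{2.2}$$

In particular, $\psi$ vanishes only on complementary pairs.

Let $D(p):=\{\xi-e:\ \|\xi\|\le1,\ \xi^Tp=\|p\|\}$. For $p\neq0$ this set is $\{\nabla\psi(p)\}$. The function $\psi^2$ is continuously differentiable, because near the origin it is $O(\|p\|^2)$ and its gradient is $O(\|p\|)$. Every $g\in D(p)$ satisfies

$$g\le0,\qquad g\ne0,\qquad g^Tp=\psi(p),\qquad \nabla(\psi^2)(p)=2\psi(p)g. \tag{2.3}$$

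For continuously differentiable $T$, define the merit function

$$\theta_T(u):=\sum_{i=1}^n\psi(u_i,T_i(u))^2.$$

It is continuously differentiable, and its zeros are the solutions of NCP($T$). The first lemma collects known facts; see [2], [6], [10] and [11].

**Lemma 2.1.** *Let $T$ be regularized.*

(i) *NCP($T$) has at most one solution.*

(ii) *If $u\in\mathbb R^n$ and $(a_i,b_i)\in D(u_i,T_i(u))$ for all $i$, then $W:=\operatorname{diag}(a)+\operatorname{diag}(b)T'(u)$ is nonsingular.*

(iii) *Every stationary point of $\theta_T$ solves NCP($T$).*

*Proof.* For $v\ne u$, the definition provides an index $i$ with

$$(v_i-u_i)(T_i(v)-T_i(u))\ge\varepsilon(v_i-u_i)^2>0. \tag{2.4}$$

By (2.1), $u$ and $v$ cannot both be solutions. This is (i).

Given $d\ne0$, apply (2.4) to $v=u+sd$. One index $i$ serves for a whole sequence $s\downarrow0$. Dividing by $s^2$ and taking the limit gives $d_i(T'(u)d)_i\ge\varepsilon d_i^2>0$. Since $a_i,b_i$ are nonpositive and not both zero,

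$$d_i(Wd)_i=a_id_i^2+b_id_i(T'(u)d)_i<0.$$

Thus $Wd\ne0$, which is (ii).

Finally, (2.3) gives $\nabla\theta_T(u)=2W^T\big(\psi(u_i,T_i(u))\big)_{i=1}^n$, so (iii) follows from (ii). $\square$

The next lemma takes the place of the mountain pass theorem and of degree theory.

**Lemma 2.2.** *Let $\mathcal S$ be nonempty and contained in an open ball $B$. Let $T_k$ be regularized functions converging to $F$ uniformly on $\overline B$, and let $u^k$ solve NCP($T_k$). Then $u^k\in B$ for all large $k$.*

*Proof.* The function $\theta_F$ vanishes at a point of $B$ and has a positive minimum on the boundary sphere. Also, $\theta_{T_k}\to\theta_F$ uniformly on $\overline B$. Hence, for large $k$, a minimizer of $\theta_{T_k}$ over $\overline B$ lies in $B$ and is therefore stationary. It solves NCP($T_k$) by Lemma 2.1(iii), so it equals $u^k$ by Lemma 2.1(i). $\square$

We now introduce Sun's reformulation. For $z=(\varepsilon,x)\in\mathbb R\times\mathbb R^n$, put

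$$p_i(z):=(x_i,\,F_i(x)+\varepsilon x_i),\qquad G_i(z):=\psi(p_i(z)),$$

$$H(z):=\begin{pmatrix}\varepsilon\\G(z)\end{pmatrix},\qquad f(z):=\|H(z)\|^2.$$

Then $H$ is locally Lipschitz, $f$ is continuously differentiable, and the zero set of $H$ is $\{0\}\times\mathcal S$.

Every $V\in\partial H(z)$ has first row $(1,0)$, and its remaining rows have the form

$$g_i^Tp_i'(z),\qquad g_i\in D(p_i(z)),\qquad i=1,\dots,n. \tag{2.5}$$

To see this, first let $H$ be differentiable at $z$ and $V=H'(z)$. If $p_i(z)\ne0$, use the chain rule. If $p_i(z)=0$, then $\|p_i(\cdot)\|$ is differentiable and minimal at $z$, so $g_i=-e$ works. The form (2.5) persists under limits and convex combinations, which gives the general case.

By (2.3) and (2.5),

$$\nabla f(z)=2V^TH(z)\qquad\text{for every }V\in\partial H(z). \tag{2.6}$$

Moreover, $V$ is block triangular with diagonal blocks $1$ and $W$, where $W$ is as in Lemma 2.1(ii) for $T=F_\varepsilon$. Thus, when $F$ is a $P_0$-function,

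$$\varepsilon>0\quad\Longrightarrow\quad\text{every }V\in\partial H(\varepsilon,x)\text{ is nonsingular}. \tag{2.7}$$

The following proposition contains all the bounds needed for (A)–(C). Part (i) and its truncation argument come from [4] and [17]. Part (ii) is the result of Facchinei and Kanzow quoted in [17].

**Proposition 2.1.** *Let $F$ be a $P_0$-function, and let $z^k=(\varepsilon^k,x^k)$ with $\varepsilon^k>0$. Each of the following conditions implies that $\{z^k\}$ is bounded:*

(i) *$\{H(z^k)\}$ is bounded and $\inf_k\varepsilon^k>0$;*

(ii) *$H(z^k)\to0$, and $\mathcal S$ is nonempty and bounded;*

(iii) *$H(z^k)\to0$, $\|G(z^k)\|=O(\varepsilon^k)$, $F$ is monotone, and $\mathcal S\neq\emptyset$.*

*Proof.* In each case $\{\varepsilon^k\}$ is bounded. Define

$$r^k:=\min\{x^k,F_{\varepsilon^k}(x^k)\},\qquad u^k:=x^k-r^k,\qquad T_k(u):=F_{\varepsilon^k}(u+r^k)-r^k. \tag{2.8}$$

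By (2.2), $\|r^k\|\le2\|G(z^k)\|$. Translations preserve the $P_0$-property, so $T_k$ is regularized. Furthermore,

$$\min\{u^k,T_k(u^k)\}=\min\{x^k,F_{\varepsilon^k}(x^k)\}-r^k=0,$$

so $u^k$ solves NCP($T_k$).

(i) Here $\{r^k\}$ is bounded and $x^k\ge r^k$. If $\{x^k\}$ is unbounded, pass to a subsequence on which $x_i^k\to+\infty$ for $i$ in a nonempty set $J$ and the other coordinates are bounded. For $i\in J$ and large $k$ we have $x_i^k>r_i^k$, and therefore

$$F_i(x^k)=r_i^k-\varepsilon^kx_i^k\to-\infty.$$

Obtain $y^k$ from $x^k$ by setting the coordinates in $J$ to zero. Then $\{y^k\}$ and $\{F(y^k)\}$ are bounded. For large $k$, it follows that $(x_i^k-y_i^k)(F_i(x^k)-F_i(y^k))<0$ at every index where $x^k$ and $y^k$ differ. This contradicts the $P_0$-property.

(ii) Since $r^k\to0$ and $\varepsilon^k\to0$, we have $T_k\to F$ uniformly on bounded sets. By Lemma 2.2, $\{u^k\}$ is bounded, and hence so is $\{x^k\}$.

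(iii) Fix $x^*\in\mathcal S$. Monotonicity of $F$ gives the first inequality below, and (2.1) gives the second:

$$\varepsilon^k\|u^k-x^*\|^2\le(u^k-x^*)^T\big(T_k(u^k)-T_k(x^*)\big)\le(u^k-x^*)^T\big(F(x^*)-T_k(x^*)\big).$$

Thus $\varepsilon^k\|u^k-x^*\|\le\|T_k(x^*)-F(x^*)\|$. Since $r^k=O(\varepsilon^k)$, $\varepsilon^k\to0$, and $F$ is differentiable at $x^*$,

$$T_k(x^*)-F(x^*)=F(x^*+r^k)-F(x^*)+\varepsilon^k(x^*+r^k)-r^k=O(\varepsilon^k).$$

Hence $\{u^k\}$ and $\{x^k\}$ are bounded. $\square$

## 3. The Regularization Newton Method

Fix $\bar\varepsilon>0$, $\gamma,\delta\in(0,1)$, $\sigma\in(0,\frac12)$ and $t\in[\frac12,1]$, with $\gamma\bar\varepsilon<1$. Set

$$\bar z:=(\bar\varepsilon,0),\qquad\kappa:=2(1-\gamma\bar\varepsilon),\qquad\beta(z):=\gamma\min\{1,f(z)^t\}.$$

Note that $0<\sigma\kappa<1$ and $\beta(z)\le\gamma\|H(z)\|$.

**Algorithm 3.1** (Sun [17]).

Step 0. Start from $z^0=(\bar\varepsilon,x^0)$ with any $x^0\in\mathbb R^n$, and set $k=0$.

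Step 1. Stop if $H(z^k)=0$. Otherwise put $\beta_k:=\beta(z^k)$.

Step 2. Take any $V_k\in\partial H(z^k)$ and solve

$$V_k\Delta z^k=-H(z^k)+\beta_k\bar z. \tag{3.1}$$

Step 3. Let $\alpha_k$ be the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ for which

$$f(z^k+\alpha\Delta z^k)\le(1-\sigma\kappa\alpha)f(z^k). \tag{3.2}$$

Step 4. Put $z^{k+1}:=z^k+\alpha_k\Delta z^k$, increase $k$ by one, and return to Step 1.

From now on, $z^k=(\varepsilon^k,x^k)$ denotes the iterates of this algorithm.

**Proposition 3.1.** *If $F$ is a $P_0$-function, the algorithm is well defined and produces an infinite sequence. For every $k$,*

$$\varepsilon^k\ge\beta_k\bar\varepsilon>0 \tag{3.3}$$

*and*

$$\nabla f(z^k)^T\Delta z^k\le-\kappa f(z^k). \tag{3.4}$$

*Proof.* Inequality (3.3) holds for $k=0$. Assume that it holds for some $k$. Then $f(z^k)>0$, and (3.1) has a unique solution by (2.7). By (2.6),

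$$\nabla f(z^k)^T\Delta z^k=-2f(z^k)+2\beta_k\varepsilon^k\bar\varepsilon\le-\kappa f(z^k),$$

because $\beta_k\le\gamma\|H(z^k)\|$ and $\varepsilon^k\le\|H(z^k)\|$. As $\sigma<1$, condition (3.2) holds for all small $\alpha>0$. So $z^{k+1}$ exists, $f(z^{k+1})<f(z^k)$, and $\beta_{k+1}\le\beta_k$. The first row of (3.1) gives

$$\varepsilon^{k+1}=(1-\alpha_k)\varepsilon^k+\alpha_k\beta_k\bar\varepsilon\ge\beta_k\bar\varepsilon>0. \tag{3.5}$$

Hence $\beta_{k+1}>0$, and (3.3) holds for $k+1$. $\square$

## 4. Global Convergence

**Theorem 4.1.** *If $F$ is a $P_0$-function, then $f(z^k)\to0$. Consequently, every accumulation point of $\{z^k\}$ belongs to $\{0\}\times\mathcal S$.*

*Proof.* Suppose that the decreasing sequence $f(z^k)$ has a limit $\tilde f>0$. Then (3.2) forces $\alpha_k\to0$, and (3.3) gives $\inf_k\varepsilon^k>0$. By Proposition 2.1(i), $\{z^k\}$ is bounded.

Pass to a subsequence on which $z^k\to\tilde z$ and $V_k\to V\in\partial H(\tilde z)$. The matrix $V$ is nonsingular by (2.7), so $\Delta z^k$ converges to some $d$. For large $k$, the trial step $s_k:=\alpha_k/\delta$ was rejected:

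$$\frac{f(z^k+s_k\Delta z^k)-f(z^k)}{s_k}>-\sigma\kappa f(z^k).$$

The mean value theorem and continuity of $\nabla f$ yield $\nabla f(\tilde z)^Td\ge-\sigma\kappa\tilde f$. But (3.4) yields $\nabla f(\tilde z)^Td\le-\kappa\tilde f$. Since $\sigma<1$, this is a contradiction. $\square$

**Theorem 4.2.** *If $F$ is a $P_0$-function and $\mathcal S$ is nonempty and bounded, then $\{z^k\}$ is bounded and its accumulation points belong to $\{0\}\times\mathcal S$.*

*Proof.* Apply Theorem 4.1 and Proposition 2.1(ii). $\square$

The translation (2.8) also gives Sun's corollary directly, without an existence theorem for strictly feasible problems.

**Corollary 4.1.** *If $F$ is monotone and $F(\hat x)>0$ for some $\hat x>0$, then $\{z^k\}$ is bounded and its accumulation points belong to $\{0\}\times\mathcal S$.*

*Proof.* Use the notation (2.8). By Theorem 4.1, $\varepsilon^k\to0$ and $r^k\to0$, so $T_k(\hat x)\to F(\hat x)>0$. Since $T_k$ is monotone and $u^k$ solves NCP($T_k$),

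$$(u^k-\hat x)^TT_k(\hat x)\le(u^k-\hat x)^TT_k(u^k)\le0.$$

As $u^k\ge0$, this bounds $\{u^k\}$ and hence $\{z^k\}$. Theorem 4.1 identifies the accumulation points. $\square$

**Theorem 4.3.** *Let $F$ be monotone and $t=\frac12$. Then $\{z^k\}$ is bounded if and only if $\mathcal S\ne\emptyset$. All its accumulation points belong to $\{0\}\times\mathcal S$.*

*Proof.* Theorem 4.1 gives the last assertion, so boundedness implies $\mathcal S\ne\emptyset$. Conversely, let $\mathcal S\neq\emptyset$. Since $H(z^k)\to0$, for large $k$ inequality (3.3) reads

$$\varepsilon^k\ge\gamma\bar\varepsilon\,\|H(z^k)\|.$$

Thus $\|G(z^k)\|=O(\varepsilon^k)$, and Proposition 2.1(iii) applies. $\square$

**Remark.** The global Lipschitz constant enters in [17] when $F$ is compared at $x^k$ and at the exact regularized solution, whose distance is not known in advance. The proof of Proposition 2.1(iii) needs only the size of $F(x^*+r^k)-F(x^*)$, where $r^k\to0$.

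## 5. Superlinear and Quadratic Convergence

The local argument follows the pattern of [12], [14] and [17]. The required linearization estimate is usually derived from semismoothness. Here it follows from the identity $g^Tp=\psi(p)$.

**Lemma 5.1.** *Let $z^*=(0,x^*)$ be a zero of $H$. As $z\to z^*$, uniformly over $V\in\partial H(z)$,*

$$H(z)-V(z-z^*)=o(\|z-z^*\|).$$

*The remainder is $O(\|z-z^*\|^2)$ if $F'$ is Lipschitz near $x^*$.*

*Proof.* The first component of the left side is zero. Fix $i$ and write $p=p_i(z)$ and $p^*=p_i(z^*)$. By (2.3) and (2.5), the component belonging to $G_i$ equals

$$g_i^T\big[p-p^*-p_i'(z)(z-z^*)\big]+g_i^Tp^*.$$

The vector $g_i$ is bounded, and the bracket is a Taylor remainder of the asserted order. The last term vanishes if $p^*=0$. Otherwise $g_i=p/\|p\|-e$ for $z$ near $z^*$. Since $e^Tp^*=\|p^*\|$, we then have

$$g_i^Tp^*=-\frac{\|p^*\|}{2}\left\|\frac p{\|p\|}-\frac{p^*}{\|p^*\|}\right\|^2=O(\|z-z^*\|^2).\qquad\square$$

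**Theorem 5.1.** *Let $F$ be a $P_0$-function and $t=1$. Let $z^*=(\varepsilon^*,x^*)$ be an accumulation point of $\{z^k\}$ at which every $V\in\partial H(z^*)$ is nonsingular. Then $z^k\to z^*$, and*

$$\|z^{k+1}-z^*\|=o(\|z^k-z^*\|),\qquad\varepsilon^{k+1}=o(\varepsilon^k). \tag{5.1}$$

*If $F'$ is Lipschitz near $x^*$, then*

$$\|z^{k+1}-z^*\|=O(\|z^k-z^*\|^2),\qquad\varepsilon^{k+1}=O((\varepsilon^k)^2). \tag{5.2}$$

*Proof.* Theorem 4.1 gives $H(z^*)=0$. Since $\partial H$ is locally bounded and has a closed graph, $V$ and $V^{-1}$ are uniformly bounded for $V\in\partial H(z)$ and $z$ near $z^*$. Lemma 5.1 therefore provides constants $c,C>0$ such that, near $z^*$,

$$c\|z-z^*\|\le\|H(z)\|\le C\|z-z^*\|. \tag{5.3}$$

In particular, $\beta(z)=O(\|z-z^*\|^2)$. The full step $z^+:=z+V^{-1}(\beta(z)\bar z-H(z))$ thus satisfies

$$z^+-z^*=V^{-1}\big[V(z-z^*)-H(z)+\beta(z)\bar z\big]=o(\|z-z^*\|),$$

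and (5.3) gives $f(z^+)=o(f(z))$. If $F'$ is Lipschitz near $x^*$, these two estimates become $O(\|z-z^*\|^2)$ and $O(f(z)^2)$.

Hence, throughout some ball centered at $z^*$,

$$\|z^+-z^*\|\le\tfrac12\|z-z^*\|\qquad\text{and}\qquad f(z^+)\le(1-\sigma\kappa)f(z).$$

Some iterate enters this ball. From then on, every step is a full step and the iterates stay in the ball. This proves $z^k\to z^*$ and the first estimates in (5.1) and (5.2).

For large $k$, (3.5) now reads $\varepsilon^{k+1}=\gamma\bar\varepsilon f(z^k)$. The estimates for $\varepsilon^k$ follow from $f(z^k)=o(f(z^{k-1}))$ and, in the Lipschitz case, from $f(z^k)=O(f(z^{k-1})^2)$. $\square$

## 6. Conclusions

We have proved all four convergence theorems of [17] for the unchanged algorithm, and have removed the global Lipschitz hypothesis from the theorem for monotone $F$ and $t=\frac12$. The simplification comes from viewing each iterate, after translation, as an exact solution of a perturbed problem. Boundedness then follows from a minimization over a ball when $F$ is a $P_0$-function and $\mathcal S$ is nonempty and bounded. It follows from one inequality when $F$ is monotone, $t=\frac12$, and $\mathcal S$ is nonempty.

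Lemma 2.2 relies on continuous differentiability, which Sun's analysis assumes throughout. It does not replace the degree-theoretic results of [9] and [15] for functions that are merely continuous.
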